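\documentclass{ifacconf}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{natbib}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\sat}{\vDash}
\newcommand{\done}{\hfill\ensuremath{\Box}}

\begin{document}
\begin{frontmatter}

\title{History Length in the Verification of Linear Contracts:\\ Polynomial Bounds and the Role of Extendability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Satisfaction of an assume/guarantee contract given by linear inequalities can be proved by induction, where the induction step is checked by linear programming over the last $\ell$ time steps. We ask how large $\ell$ must be when the guarantees hold in steady state with margin $\eps$. For a fixed stable system, bounded extendable assumptions with rational coefficients, and guarantees that bound the output, we prove that a history polynomial in $1/\eps$ suffices. If the assumptions contain no irrational rotation, the degree is at most $2^{n_d+3}$, where $n_d$ is the dimension of the input, and an example needs degree $2^{n_d-2}$. Without extendability, the required history can be a tower of exponentials of height $n_d/2-1$. The polynomial bound returns if the linear program also looks $\ell$ steps ahead. The upper bounds rest on a shadowing theorem for bounded linear difference inequalities, which needs neither controllability nor a strictly feasible point.
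\end{abstract}

\end{frontmatter}

\section{Introduction}
Contracts specify a component by what it may assume about its input and what it must guarantee about its output (\cite{Benveniste2018}). For discrete-time linear systems, \cite{Sharf2020} introduced contracts in which both parts are linear inequalities between consecutive samples. They verify such a contract by $k$-induction (\cite{Sheeran2000}). One group of linear programs (LPs) checks the first $\ell$ time steps. Another checks that if the guarantees held during the last $\ell$ steps, then they hold once more.

This test is sound for every $\ell$, but it is conservative. \cite{Sharf2020} choose $\ell$ from the observability index of the system, in order to make the LP bounded, and \cite{Sharf2021} keep $\ell$ as a parameter of their algorithm. A bounded LP can still fail to prove a true contract. To our knowledge, it has not been asked how much history makes the induction step \emph{succeed}. These works, like the compositional theory of \cite{Sharf2022}, also require the assumptions to be \emph{extendable}, meaning that every admissible finite input can be continued. This ensures that a finite counterexample is a real one. It is natural to ask whether it also affects the cost of the test.

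Related questions have been studied for invariant sets and for loops. Set iterations for constrained linear systems converge exponentially under controllability or an interior condition (\cite{Cwikel1986,Liu2022}). Assumptions in a contract often include kinematic equations or finite resources, and then such conditions can fail. For deterministic linear dynamics, \cite{DCosta2022} bound the time needed to escape a compact set. For general polyhedral relations, \cite{Karimov2026} decide whether an infinite run exists. We need to know something different, namely how far a long finite run can be from an infinite one.

In this paper we answer both questions for stable systems, bounded assumptions and guarantees that bound the output. Let $\eps>0$ be the margin with which the guarantees hold in steady state. If the assumptions are extendable and have algebraic coefficients, then a history polynomial in $1/\eps$ suffices. If they are extendable and contain no irrational rotation, in a sense defined below, the worst-case degree lies between $2^{n_d-2}$ and $2^{n_d+3}$ for $n_d\ge3$. It is thus determined up to a factor of $32$ by the dimension $n_d$ of the input, and the order of the system plays no role in it. The multiplicative constant depends on the data. If extendability is dropped, the history can be a tower of exponentials, and adding look-ahead to the LP restores the polynomial bound.

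The main tool is a shadowing theorem for bounded linear difference inequalities. Under either of the two arithmetic conditions above, the middle of a long approximate solution is polynomially close to an exact solution on all of $\Z$. The proof borrows three ideas. Summability of slacks is the value-loss argument of turnpike theory (\cite{Radner1961,McKenzie1963}). Losing one square root per dimension follows the pattern of facial reduction (\cite{Borwein1981}) and of the error bound of \cite{Sturm2000} for matrix inequalities. Rotations are controlled by Baker's theorem, as in \cite{DCosta2022}.

Section \ref{sec.Setting} recalls the test and defines the margin. Section \ref{sec.Shadow} proves the shadowing theorem, and Section \ref{sec.Upper} derives the bounds on the history. Section \ref{sec.Examples} gives the two lower bounds.

\paragraph*{Notation}
Inequalities between vectors are entry-wise, and $\|\cdot\|$ and $\dist$ are Euclidean. We write $a\lesssim b$ if $a\le cb$ for a constant $c$, and the letter $c$ denotes positive constants that may change between lines. A polyhedron or subspace is \emph{algebraic} if it can be defined with real algebraic coefficients. We use the bound of \cite{Hoffman1952}: for fixed polyhedra with a common point, the distance to their intersection is at most a constant times the sum of the distances to each of them.

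\section{Linear Contracts and the Induction Step}\label{sec.Setting}
In this section, we recall the setting of \cite{Sharf2020}. A system $\Sigma$ is given by
\begin{align}\label{eq.Sys}
x_{k+1}=Ax_k+Bd_k,\qquad y_k=Cx_k+Dd_k,
\end{align}
with $d_k\in\R^{n_d}$, $x_k\in\R^{n_x}$ and $x_0\in\X_0$. As in that paper's case study, $\X_0$ may depend on $d_0$. Unobservable states have no effect on what follows, so we take $(A,C)$ observable. Put
\begin{align*}
\D_\star&=\{(d,d'):A^1d'+A^0d\le a^0\},\\
\Gamma_k&=G^1\left[\begin{smallmatrix}d_{k+1}\\y_{k+1}\end{smallmatrix}\right]+G^0\left[\begin{smallmatrix}d_k\\y_k\end{smallmatrix}\right].
\end{align*}

\begin{definition}
The contract $\C_g$ assumes $(d_k,d_{k+1})\in\D_\star$ and guarantees $\Gamma_k\le g$, both for all $k\ge0$. We write $\Sigma\sat\C_g$ if every trajectory that meets the assumptions meets the guarantees. The assumptions are \emph{extendable} if for every $(d,d')\in\D_\star$ there is some $d''$ with $(d',d'')\in\D_\star$.
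\end{definition}

We work throughout under the following form of the boundedness hypothesis of \cite{Sharf2020}.

\begin{assumption}\label{as.Bounded}
The set $\D_\star$ is bounded, and some infinite input meets the assumptions. Moreover, $G^1\left[\begin{smallmatrix}0\\y'\end{smallmatrix}\right]+G^0\left[\begin{smallmatrix}0\\y\end{smallmatrix}\right]\le0$ holds only for $y=y'=0$.
\end{assumption}

By the last condition, $\Gamma_k\le g$ bounds $y_k$ and $y_{k+1}$, uniformly for bounded $g$ and bounded inputs. Averaging the pairs of an infinite input shows that $\D_\star$ contains a pair $(d,d)$.

The induction step with history $\ell$ computes
\begin{align}\label{eq.LP}
\theta_\ell(g)=\sup~&\max_i\,(\Gamma_0-g)_i\\
\text{s.t. }&(d_k,d_{k+1})\in\D_\star,&&-\ell\le k\le0,\nonumber\\
&\Gamma_k\le g,&&-\ell\le k\le-1,\nonumber
\end{align}
over all solutions of \eqref{eq.Sys} on $[-\ell,1]$, with $x_{-\ell}$ free. This is the number $\theta_{\ell+1,\ell}$ of \cite{Sharf2020}, and it is non-increasing in $\ell$. If $\theta_\ell(g)\le0$, then $\Sigma\sat\C_g$ holds exactly when the guarantees hold for the first $\ell$ steps. For extendable assumptions and polyhedral initial conditions, the latter is decided by finitely many LPs. We therefore study the \emph{required history}
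\[
\ell^\star(g)=\min\{\ell:\theta_\ell(g)\le0\}.
\]

\begin{definition}
Let $A$ be Schur. For an input with $(d_k,d_{k+1})\in\D_\star$ for all $k\in\Z$, the \emph{steady-state response} is $x_k=\sum_{j\ge1}A^{j-1}Bd_{k-j}$. Let $g^\star_i$ be the supremum of $(\Gamma_0)_i$ over these responses. The \emph{margin} of $\C_g$ is $\min_i(g-g^\star)_i$.
\end{definition}

Stability and a positive margin are forced whenever the values \eqref{eq.LP} have a finite negative limit:

\begin{prop}\label{prop.Stable}
Let $\theta_\infty=\lim_\ell\theta_\ell(g)$, and suppose $-\infty<\theta_\infty<0$. Then $A$ is Schur, and the margin is at least $-\theta_\infty$.
\end{prop}
\begin{pf}
Let $\mathcal T$ be the convex set of bounded solutions of \eqref{eq.Sys} on $(-\infty,1]$ that meet the assumptions. For $\tau\in\mathcal T$, put $\psi(\tau)=\sup_{k\le0}\max_i(\Gamma_k-g)_i$. If $\tau$ meets the guarantees for all $k\le-1$, then $\tau$ and its delays are feasible in \eqref{eq.LP} for every $\ell$, so $\psi(\tau)\le\theta_\infty$. In particular, $\psi$ takes no value in $(\theta_\infty,0]$.

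Such a $\tau$ exists. Indeed, \eqref{eq.LP} is feasible for every $\ell$, and for large $\ell$ its variables are uniformly bounded by Assumption \ref{as.Bounded} and observability, so a diagonal argument applies. As $\psi$ is continuous along line segments, $\psi\le\theta_\infty$ on all of $\mathcal T$.

Suppose $Av=\mu v$ with $|\mu|\ge1$ and $v\neq0$. By observability we can scale $v$ so that $\re Cv\ne0$. Adding $t\re(\mu^kv)$ to the state keeps us in $\mathcal T$ and makes $y_0$ unbounded as $t\to\infty$. This contradicts $\Gamma_0\le g$, so $A$ is Schur. Finally, steady-state responses belong to $\mathcal T$, which gives the bound on the margin. \done
\end{pf}

If $\theta_\infty>0$, the induction step never succeeds. If $\theta_\infty=-\infty$, no trajectory keeps the guarantees forever. We do not treat the boundary case $\theta_\infty=0$.

\section{Shadowing for Linear Difference Inequalities}\label{sec.Shadow}
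In this section, we fix a polytope $P\subseteq\R^n\times\R^n$, $n\ge1$, that contains a pair $(u,u)$. We later take $P=\D_\star$. The \emph{pairs} of a sequence $u$ are $w_k=(u_k,u_{k+1})$.

\begin{definition}
A \emph{complete path} of $P$ is a sequence $(u_k)_{k\in\Z}$ whose pairs lie in $P$. For real $\ell\ge1$, an \emph{$\ell$-segment} is a sequence $(u_k)_{|k|\le\ell}$ whose pairs are within distance $1/\ell$ of $P$.
\end{definition}

\begin{definition}\label{def.Freq}
Let $P_0$ be the smallest face of $P$ containing all pairs $(u,u)\in P$. A complex number $\mu$ with $|\mu|=1$ is a \emph{frequency} of $P$ if some affine $f:\R^n\to\mathbb C$ satisfies $f(u_{k+1})=\mu f(u_k)$ along all complete paths of $P_0$, and is non-zero on one of them. We say that $P$ has \emph{no irrational rotation} if all its frequencies are roots of unity.
\end{definition}

For instance, if all complete paths are constant, the only frequency is $1$.

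Our goal is to approximate the middle of a segment by a complete path. Constants in this section are independent of $\ell$ and of the segment. Segments are uniformly bounded, so we may always take $\ell$ large.

\subsection{Reduction to a Subspace}
Translate $\R^n$ so that $0$ lies in the relative interior of $\{u:(u,u)\in P\}$, using an algebraic point if $P$ is algebraic. Write
\[
P=\{w\in Q:Sw\ge0\},
\]
where the rows $S_i$ of $S$ are the inequalities active at $0$, and $Q$ is a polytope with $0$ in its interior. A point within distance $\eta$ of $Q$ then lies in $(1+c\eta)Q$.

By the choice of origin, $S(u,u)\ge0$ implies $S(u,u)=0$. Hence $P_0=P\cap\ker S$. Moreover, Stiemke's alternative gives $\lambda>0$ with $\lambda^\top S(u,u)=0$ for all $u$, so the sum of $\lambda^\top Sw_k=\lambda^\top S(0,u_{k+1}-u_k)$ telescopes. Every entry of $Sw_k$ is at least $-c/\ell$. Thus, along any $\ell$-segment,
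\begin{align}\label{eq.Sum}
\textstyle\sum_k\|Sw_k\|\lesssim1.
\end{align}

Fix a subspace $E_0$ of dimension $n_0$ with $P\subseteq E_0\times E_0$. For a subspace $V\subseteq E_0\times E_0$, let $E(V)$ be the smallest subspace with $V\subseteq E(V)\times E(V)$. Call $V$ \emph{attracting} if all $\ell$-segments satisfy
\[
\dist(w_0,V)\lesssim\ell^{-\alpha(V)},\qquad\alpha(V)=2^{\dim E(V)-n_0}.
\]
The subspace $E_0\times E_0$ is attracting. We fix an attracting $V$ of least dimension, and put
\[
E=E(V),\quad\alpha=\alpha(V),\quad\delta=\ell^{-\alpha},\quad T=\lceil\ell^{\alpha/2}\rceil.
\]
Note that $T\delta\lesssim1/T$. Shifting an $\ell$-segment by at most $\ell/2$ gives an $(\ell/2)$-segment, so $\dist(w_k,V)\lesssim\delta$ for $|k|\le\ell/2$. The pairs of complete paths lie in $V$.

Minimality has two consequences for a real or complex linear functional that obeys the stated bound on all segments:
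\begin{itemize}
\item[(M1)] If $|h(w_0)|\lesssim\delta$, then $h$ vanishes on $V$.
\item[(M2)] If $|f(u_0)|\lesssim1/T$, then $f$ vanishes on $E$.
\end{itemize}
Otherwise $V\cap\ker h$, respectively $V\cap(\ker f\times\ker f)$, would be a smaller attracting subspace. In the second case the exponent is halved, which is allowed because $\dim E(V)$ drops.

If $P$ and $E_0$ are algebraic, we minimise over algebraic subspaces only, and (M1), (M2) hold for functionals with algebraic coefficients. Every functional used below solves a system of linear equations and inequalities with algebraic coefficients, so it can be chosen of this kind.

A functional vanishing on the first or the second projection of $V$ is $O(\delta)$ at $u_0$, as seen from $w_0$ or $w_{-1}$. By (M2), both projections equal $E$. Hence
\[
V=\{(u,Fu+v):u\in E,\ v\in U\}
\]
for a linear map $F:E\to E$ and a subspace $U\subseteq E$. Let $R=U+FU+F^2U+\cdots$ be the reachable subspace, $\bar F$ the map induced on $E/R$, and $\M$ the spectrum of $\bar F$. For $|\mu|=1$, put
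\[
Z_\mu=\{\zeta\in\mathbb C^n:(\zeta,\mu\zeta)\in V+\mathrm iV,\ S(\zeta,\mu\zeta)=0\}.
\]
Let $J\subseteq[-\ell/2,\ell/2]$ consist of $T$ consecutive integers, and let $\bar u=T^{-1}\sum_{k\in J}\mu^{-k}u_k$. Then, for each fixed $\mu$,
\begin{align}\label{eq.Avg}
\dist(\bar u,Z_\mu)\lesssim1/T.
\end{align}
Indeed, $(\bar u,\mu\bar u)$ differs from $T^{-1}\sum_{k\in J}\mu^{-k}w_k$ by $O(1/T)$. By \eqref{eq.Sum} and attraction, $\bar u$ therefore satisfies the linear equations defining $Z_\mu$ up to $O(1/T)$.

\begin{lem}\label{lem.Spec}
The map $\bar F$ is diagonalisable, and $\M$ lies on the unit circle. For $\mu\in\M$, the quotient map sends $Z_\mu$ onto the $\mu$-eigenspace of $\bar F$.
\end{lem}
\begin{pf}
The image of $Z_\mu$ lies in the $\mu$-eigenspace. It suffices to show that these images, for $\mu\in\M$ with $|\mu|=1$, span the complexification of $E/R$. If not, their span is annihilated by a left eigenvector of $\bar F$, with some eigenvalue $\mu$. This gives a functional $f$, non-zero on $E$, with $f(u')=\mu f(u)$ for $(u,u')\in V$. Along a segment,
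\[
|f(u_{k+1})-\mu f(u_k)|\lesssim\delta,\qquad|k|\le\ell/2.
\]
If $|\mu|<1$, iterating from the left end gives $|f(u_0)|\lesssim\delta$. If $|\mu|>1$, iterating from the right end gives the same. If $|\mu|=1$, take $J=[0,T-1]$. Then $f(u_0)=f(\bar u)+O(T\delta)$, which is $O(1/T)$ by \eqref{eq.Avg}, since $f$ vanishes on $Z_\mu$. Each case contradicts (M2). \done
\end{pf}

\subsection{Correcting Errors}
By Lemma \ref{lem.Spec}, $R$ has a complement in $E$ with a basis of vectors $\re\zeta$, $\zeta\in Z_\mu$. Each of them starts the sequence $\re(\mu^j\zeta)$, and each vector of $R$ can be steered to $0$ in $n$ steps. So there are uniformly bounded linear maps $\Phi_j:E\to E$, $j\ge0$, with $\Phi_0=I$, such that
\begin{itemize}
\item $(\Phi_je,\Phi_{j+1}e)\in V$ for all $j$,
\item $S(\Phi_je,\Phi_{j+1}e)=0$ for $j\ge n$,
\item $\Phi_je=0$ for $j\ge n$ and $e\in R$.
\end{itemize}
Suppose that a sequence $v$ satisfies
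\[
\tilde w_k:=(v_k,v_{k+1})-(0,e_{k+1})\in V,
\]
with errors $e_k\in E$ that are either finitely supported or all in $R$. Its \emph{correction} is $v'_k=v_k-\sum_{j\ge0}\Phi_je_{k-j}$. The pairs of $v'$ are
\[
w'_k=\tilde w_k-\textstyle\sum_{j\ge0}(\Phi_je_{k-j},\Phi_{j+1}e_{k-j})\in V,
\]
and they satisfy
\begin{align}\label{eq.Slack}
\|S(w'_k-\tilde w_k)\|\lesssim\textstyle\sum_{j=0}^{n-1}\|e_{k-j}\|.
\end{align}
Both $\|v'_k-v_k\|$ and $\|w'_k-\tilde w_k\|$ are $O(\sum_j\|e_j\|)$. If all errors lie in $R$, they are even $O(\sup_j\|e_j\|)$. The same applies on a finite interval, with zero errors outside it.

Corrections may violate $Sw\ge0$. The next lemma supplies the slack needed to restore it. Let $H$ be the set of indices $i$ for which $S_i$ does not vanish on $V$.

\begin{lem}\label{lem.Slack}
Some complete path $\xi$ has $S_i(\xi_0,\xi_1)>0$ for all $i\in H$.
\end{lem}
\begin{pf}
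We may assume $H\neq\emptyset$. Put $Z=Z_1\cap\R^n$ and $W=\{(u,u')\in V:u'-u\in Z\}$. We first show that some $w\in W$ has $S_iw>0$ for all $i\in H$.

If not, Gordan's alternative gives a non-zero $\lambda\ge0$, supported on $H$, such that $\lambda^\top S$ vanishes on $W$. Then $\lambda^\top S(u,u')=p(u'-u)$ on $V$, for a linear functional $p$ vanishing on $Z$. Along a segment, $p(u_{k+1})-p(u_k)\ge-c\delta$ for $|k|\le\ell/2$. Averaging over $[0,T-1]$ gives $p(u_0)\le p(\bar u)+cT\delta$, so $p(u_0)\le c/T$ by \eqref{eq.Avg} with $\mu=1$. Averaging over $[1-T,0]$ gives $p(u_0)\ge-c/T$. By (M2), $p$ vanishes on $E$, so $\lambda^\top S$ vanishes on $V$ and $|\lambda^\top Sw_0|\lesssim\delta$. All entries of $Sw_0$ are at least $-c\delta$, hence $|S_iw_0|\lesssim\delta$ whenever $\lambda_i>0$. By (M1), this contradicts $i\in H$.

Write the pair just found as $w=(a,a+\zeta)$ with $\zeta\in Z$. The class of $a$ in $E/R$ is annihilated by $(\bar F-I)^2$. By Lemma \ref{lem.Spec}, it is therefore the class of some $\zeta'\in Z$. Subtracting $(\zeta',\zeta')$ does not change $Sw$, so we may assume $a\in R$.

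For $\tfrac12\le q<1$, put $\phi_k=q^{|k|}$, $\sigma_k=\sum_{j<k}\phi_j$ and $v_k=\phi_ka+\sigma_k\zeta$. This sequence is bounded, and
\[
(v_k,v_{k+1})=\phi_kw+\sigma_k(\zeta,\zeta)+(0,e_{k+1}),
\]
where $e_{k+1}=(\phi_{k+1}-\phi_k)a\in R$. For $0\le j<n$ we have $\|e_{k-j}\|\lesssim(1-q)\phi_k$, uniformly in $q$. By \eqref{eq.Slack}, the correction of $v$ satisfies $Sw'_k=\phi_k(Sw+O(1-q))$. For $q$ close to $1$, the rows in $H$ are positive for all $k$, and the other rows vanish. A small positive multiple of $v'$ also has its pairs in $Q$, and we take it as $\xi$. \done
\end{pf}

\begin{lem}\label{lem.Repair}
Let all but finitely many pairs of $(v_k)_{k\in\Z}$ lie in $P\cap V$, and let $\eta$ be the sum of their distances to $P\cap V$. Then some complete path $\hat u$ has $\sup_k\|\hat u_k-v_k\|\lesssim\eta$.
\end{lem}
\begin{pf}
Let $(a_k,b_k)$ be the point of $P\cap V$ nearest to $(v_k,v_{k+1})$. The sequence $a$ has errors $e_{k+1}=a_{k+1}-b_k\in E$, with $\sum_k\|e_k\|\le2\eta$. Its correction $a'$ is within $c\eta$ of $v$, and has pairs $w'_k\in V$ within $c\eta$ of $Q$. By \eqref{eq.Slack}, $S_iw'_k\ge-\rho_k$ for $i\in H$, where $\rho_k\ge0$ and $\sum_k\rho_k\lesssim\eta$.

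Add $c\sum_j\rho_j\xi_{k-j}$ to $a'_k$, with $\xi$ from Lemma \ref{lem.Slack}. Each term has non-negative slack, and for a large constant $c$ the term $j=k$ covers the deficit $\rho_k$. The new pairs satisfy $Sw\ge0$ and lie in $(1+c\eta)Q$. Dividing by $1+c\eta$ gives $\hat u$. \done
\end{pf}

\subsection{The Shadowing Theorem}
To use Lemma \ref{lem.Repair}, we must attach an infinite past and an infinite future to a segment. We build them from shifted copies of a finite piece, chosen so that the phases of all rotations nearly match. For a finite subset $\M$ of the unit circle, the mismatch is
\[
\kappa(L)=\sup_{m\in\Z}\ \min_{t\in\{0,\ldots,L\}}\ \max_{\mu\in\M}|\mu^m-\mu^t|,
\]
with $\kappa=0$ if $\M$ is empty.

\begin{lem}\label{lem.Interior}
Suppose $0$ lies in the relative interior of $P$. Then $\M$ consists of frequencies of $P$. For every $\ell$-segment $u$ and every integer $1\le L\le\ell^{2^{-n_0-1}}$, some complete path $\hat u$ has
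\[
\|\hat u_0-u_0\|\lesssim1/L+\kappa(L).
\]
\end{lem}
\begin{pf}
Here $S$ vanishes on $P$, so $P_0=P$. By (M1), $S$ vanishes on $V$, and so $P\cap V=Q\cap V$. A left eigenvector $f$ of $\bar F$ satisfies the recursion of Definition \ref{def.Freq}. By Lemma \ref{lem.Spec} it is non-zero at some $\re\zeta$ with $\zeta\in Z_\nu$, and a small multiple of $\re(\nu^k\zeta)$ is a complete path. This proves the first claim.

The bound on $L$ gives $L\delta\le1/L$. Project the pairs $w_k$, $|k|\le2L$, on $Q\cap V$, and correct as in the first step of Lemma \ref{lem.Repair}. We obtain $(v_k)_{|k|\le2L}$ within $c/L$ of $u$, whose pairs lie in $V$ and within $c/L$ of $Q$. By Lemma \ref{lem.Spec}, we can write $v_k=r_k+z_k$, where
\[
z_k=\re\textstyle\sum_{\mu\in\M}\mu^k\zeta_\mu,\quad\zeta_\mu\in Z_\mu,\quad\|\zeta_\mu\|\lesssim1,
\]
and $r_k\in R$. The sequence $r$ is uniformly bounded and has its pairs in $V$. The sequence $z$ is defined on all of $\Z$.

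For $j\in\Z$, choose $t_j\in\{0,\ldots,L\}$ with $|\mu^{jL}-\mu^{t_j}|\le\kappa(L)$ for all $\mu\in\M$, taking $t_0=0$. Put $k_j=k-jL+t_j$. The functions $\chi_j(k)=\max\{0,1-|k-jL|/L\}$ sum to one. Define
\[
\tilde v_k=z_k+\textstyle\sum_j\chi_j(k)\,r_{k_j},\qquad k\in\Z.
\]
Its pairs are $\tilde w_k+(0,e_{k+1})$, where
\begin{align*}
\tilde w_k&=(z_k,z_{k+1})+\textstyle\sum_j\chi_j(k)(r_{k_j},r_{k_j+1})\in V,\\
e_{k+1}&=\textstyle\sum_j(\chi_j(k+1)-\chi_j(k))\,r_{k_j+1}\in R.
\end{align*}
Only values of $r$ on $[-L,2L]$ occur, and $\|e_k\|\lesssim1/L$. By the choice of $t_j$, the pair $\tilde w_k$ is within $c\kappa(L)$ of a convex combination of pairs of $v$. Put $\eta=1/L+\kappa(L)$. As the errors lie in $R$, the correction of $\tilde v$ is within $c/L$ of $\tilde v$, and has its pairs in $V\cap(1+c\eta)Q$. Dividing it by $1+c\eta$ gives a complete path. The estimate follows from $\tilde v_0=v_0$. \done
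\end{pf}

The second part of the next lemma is known, see Section 4 of \cite{DCosta2022}. We include a short proof.

\begin{lem}\label{lem.Baker}
If $\M$ consists of roots of unity, then $\kappa(L)=0$ for large $L$. If it consists of algebraic numbers, then $\kappa(L)\lesssim L^{-\beta}$ for some $\beta\in(0,1]$.
\end{lem}
\begin{pf}
The first claim follows from periodicity. For the second, let $\M=\{\mu_1,\ldots,\mu_s\}$ and $\mu^h=\prod_i\mu_i^{h_i}$ for $h\in\Z^s$. By \cite{Baker1993}, there is $b>0$ with $|\mu^h-1|\ge(2+\|h\|_\infty)^{-b}$ whenever $\mu^h\ne1$. Fix $m$, put $N=\lfloor L^{1/(2s+2b)}\rfloor$, and expand
\[
\Psi(t)=\prod_{i=1}^s\Big|\frac{1+\mu_i^{t-m}}2\Big|^{2N}=\sum_{\|h\|_\infty\le N}c_h(\mu^h)^{t-m}.
\]
The $c_h$ are non-negative with sum one, and $c_0\ge(2N+1)^{-s}$. The mean of $\Psi$ over $0\le t<L$ is therefore at least $(2N+1)^{-s}-2(N+2)^b/L$. For large $L$, some such $t$ has $\Psi(t)\ge\frac12(2N+1)^{-s}$. Since $\Psi(t)\le\exp(-N|\mu_i^t-\mu_i^m|^2/4)$ for each $i$, we get $\kappa(L)^2\lesssim(\log N)/N$. \done
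\end{pf}

We can now prove the main result of this section.

\begin{thm}\label{thm.Shadow}
Let $P\subseteq\R^n\times\R^n$ be a polytope containing a pair $(u,u)$. Suppose that $P$ is algebraic or has no irrational rotation. Then there are $c>0$ and $\gamma\in(0,1)$ such that for every $\ell$-segment $u$, some complete path $\hat u$ satisfies
\[
\|\hat u_k-u_k\|\le c\,\ell^{-\gamma}\qquad\text{for all }|k|\le\ell^\gamma.
\]
If $P$ has no irrational rotation, one can take $\gamma=2^{-n-3}$.
\end{thm}
\begin{pf}
Take $E_0=\R^n$ and put $m=\dim E$, so that $\alpha=2^{m-n}$. The polytope $P_1=Q\cap V\cap\ker S$ lies in $E\times E$ and has $0$ in its relative interior. It has the same complete paths as $P_0$, hence the same frequencies as $P$. It is algebraic if $P$ is.

Let $N=\lfloor\sqrt T\rfloor$. The interval $[T,2T]$ contains at least $N/3$ disjoint blocks of $2N+1$ consecutive integers. By \eqref{eq.Sum}, on one of them $\|Sw_k\|\lesssim1/N$ throughout. Hoffman's bound gives $\dist(w_k,P_1)\lesssim1/N$ on this block. Around its centre $k^+$, the sequence $u$ is thus a $(cN)$-segment of $P_1$, for a small constant $c$.

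Apply Lemma \ref{lem.Interior} to $P_1$, with $E$ in the role of $E_0$, and with $L=\lfloor(cN)^{2^{-m-1}}\rfloor$. Since $N$ is of order $\ell^{\alpha/4}$, the number $L$ is of order $\ell^{2^{-n-3}}$. We obtain a complete path whose value at time $k^+$ is within $c\eta$ of $u_{k^+}$. Here $\eta=1/L+\kappa(L)$, and $\kappa$ is that of $P_1$. In the same way, we find a second complete path and a time $k^-\in[-2T,-T]$.

Let $v$ equal $u$ on $[k^-,k^+]$, and follow these two complete paths outside this interval. The distances of its pairs to $P\cap V$ sum to $O(T\delta+\eta)=O(\eta)$. By Lemma \ref{lem.Repair}, a complete path is within $c\eta$ of $u$ on $[-T,T]$, and $T\ge\ell^{2^{-n-3}}$. Lemma \ref{lem.Baker} gives the claim with $\gamma=2^{-n-3}$ if there is no irrational rotation, and with $\gamma=\beta2^{-n-3}$ in the algebraic case. \done
\end{pf}

\begin{remark}
Some arithmetic hypothesis is needed. Let $P$ be the part of the graph of a planar rotation that lies in $[-1,1]^4$, and let the angle be $2\pi$ times a Liouville number. Complete paths stay in the unit disc. For every $M$ there are infinitely many $q$ such that the orbits stay close to a grid of $q$ angles for about $q^M$ steps. During that time a suitable orbit of radius $1+c/q^2$ remains in the square, so no exponent $\gamma>0$ works.
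\end{remark}

\section{Bounds on the History}\label{sec.Upper}
We now return to contracts. Besides \eqref{eq.LP}, we consider an induction step with \emph{look-ahead}. Let $\theta^+_\ell(g)$ be the value of \eqref{eq.LP} after adding variables $d_2,\ldots,d_\ell$ and constraints $(d_k,d_{k+1})\in\D_\star$ for $1\le k<\ell$. The condition $\theta_\ell^+(g)\le0$ is still a valid induction step, because an admissible input has an infinite future. For extendable assumptions, $\theta^+_\ell=\theta_\ell$.

\begin{thm}\label{thm.Main}
Let Assumption \ref{as.Bounded} hold and let $A$ be Schur. Suppose that $\D_\star$ is algebraic or has no irrational rotation, and let $\gamma$ be its exponent from Theorem \ref{thm.Shadow}. For every bounded set $\mathcal G$ there is a constant $c$ such that
\[
\theta^+_\ell(g)\le\max_i(g^\star-g)_i+c\,\ell^{-\gamma}
\]
for all $g\in\mathcal G$ and $\ell\ge\max\{1,n_x\}$. If the assumptions are extendable, the same bound holds for $\theta_\ell(g)$.
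\end{thm}
\begin{pf}
Take a feasible point of the problem with look-ahead. By Assumption \ref{as.Bounded}, the outputs on $[-\ell,0]$ are bounded, uniformly in $\ell$ and $g\in\mathcal G$. Observability then bounds $x_{-\ell}$, and stability bounds all later states.

The input is an $\ell$-segment of $\D_\star$. Let $\hat d$ be the complete path from Theorem \ref{thm.Shadow}, and let $\hat x$ be its steady-state response. For $K=\lfloor\ell^\gamma\rfloor$,
\begin{align*}
x_0-\hat x_0={}&A^K(x_{-K}-\hat x_{-K})\\&+\textstyle\sum_{j=1}^KA^{j-1}B(d_{-j}-\hat d_{-j}).
\end{align*}
As $A$ is Schur, both terms are $O(\ell^{-\gamma})$. The vector $\Gamma_0$ is linear in $(x_0,d_0,d_1)$. It is therefore within $O(\ell^{-\gamma})$ of its value on the steady-state response, which is at most $g^\star$. \done
\end{pf}

\begin{cor}\label{cor.History}
In the setting of Theorem \ref{thm.Main}, let the assumptions be extendable, and let $g\in\mathcal G$ have margin $\eps>0$. Then
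\[
\ell^\star(g)\le\max\{n_x,\lceil(c/\eps)^{1/\gamma}\rceil\}.
\]
If $\D_\star$ has no irrational rotation, one can take $1/\gamma=2^{n_d+3}$. Without extendability, the same history suffices for the step with look-ahead.
\end{cor}
\begin{pf}
For this $\ell$, the bound of Theorem \ref{thm.Main} is at most $-\eps+c\,\ell^{-\gamma}\le0$. \done
\end{pf}

For extendable assumptions, the test of \cite{Sharf2020} is no longer conservative at this history: it accepts if and only if $\Sigma\sat\C_g$. The constant $c$ depends on the system matrices, on $\D_\star$, $G^0$, $G^1$ and on $\mathcal G$, but not on the initial conditions.

\begin{remark}
Segments need only satisfy the inequalities approximately, so the same argument bounds the effect of modelling errors. If every entry of $a^0$ is increased by a small $\eta$, the new complete paths are $(c/\eta)$-segments of $\D_\star$. Hence $g^\star$ increases by $O(\eta^\gamma)$.
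\end{remark}

\section{Examples}\label{sec.Examples}
We show that the degree in Corollary \ref{cor.History} must be exponential in $n_d$, and that the bound on $\ell^\star$ needs extendability. In both examples the system is static, and its output is one coordinate of the input. The guarantees are
\begin{align}\label{eq.Guar}
y_{k+1}\le\eps,\qquad|y_k|\le2,\qquad|y_{k+1}|\le2,
\end{align}
with $0<\eps\le1$. A superscript $+$ denotes the next time step.

\subsection{Extendable Assumptions}
Let $r\ge2$ and $d=(s,f_1,\ldots,f_r)$, so that $n_d=r+1$. We think of $r$ flows drawn from one tank with content $s$, where each flow limits how fast the next can rise. The set $\D_\star$ consists of the pairs in $[0,1]^{2n_d}$ with
\[
s^+=s-\textstyle\sum_if_i^+,\qquad f_i^+\le f_i+f_{i-1},
\]
where $f_0=0$. The output is $y=f_r$.

\begin{prop}\label{prop.Tank}
These assumptions are extendable and have no irrational rotation, and the margin of \eqref{eq.Guar} is $\eps$. For every positive integer $N<1/(2r\eps)$, the required history exceeds $N^{2^{n_d-2}}$.
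\end{prop}
\begin{pf}
Any input can be continued by closing all flows. On a complete path, each $f_i$ is summable over $\Z$. If $f_{i-1}$ vanishes, then $f_i$ is also non-increasing, so it vanishes as well. All complete paths are thus constant with $y=0$. This proves the first sentence.

Put $T_i=N^{2^{r-i}}$ and $h_i=1/(2rT_i)$, so that $h_i=T_ih_{i-1}$ for $i\ge2$. Start with $s=1$, and hold $f_1=h_1$ at times $0,\ldots,T_1$. Then, for $i=2,\ldots,r$ in turn, spend $T_i$ steps holding $f_{i-1}=h_{i-1}$ and raising $f_i$ by $h_{i-1}$ per step, until it reaches $h_i$. All other flows are zero. Each of the $r$ stages draws at most $2T_ih_i=1/r$, so this input is admissible.

Its final output is $h_r=1/(2rN)>\eps$, and the first output above $\eps$ occurs after time $T_1$. The window ending at that output shows $\theta_\ell>0$ for all $\ell\le T_1=N^{2^{r-1}}$. \done
\end{pf}

If the initial condition requires all flows to be closed at time $0$, they stay closed and the contract is satisfied. The test then needs a history of order at least $\eps^{-2^{n_d-2}}$ to prove a true statement. If $d_0$ is unrestricted, the input constructed above is a real violation. By Corollary \ref{cor.History}, the example also shows that the exponent $2^{-n-3}$ in Theorem \ref{thm.Shadow} cannot be replaced by anything larger than $2^{-n+2}$ for $n\ge3$.

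\subsection{Non-Extendable Assumptions}
Let $r\ge1$ and $d=(a_0,b_0,\ldots,a_r,b_r)$, so that $n_d=2r+2$. The set $\D_\star$ is defined by
\[
a_i^+=2^i(a_i+b_i),\qquad b_i^+=2^ib_i,
\]
and by the following constraints at both times, where $b_{-1}=0$:
\[
|a_i|\le1,\qquad0\le b_i\le1,\qquad a_i+b_{i-1}\ge0.
\]
The output is $y=b_r$. Define $\operatorname{tow}_0(N)=N$ and $\operatorname{tow}_{i+1}(N)=2^{\operatorname{tow}_i(N)}$.

\begin{prop}\label{prop.Tower}
Let $\eps=1/(2N)$ for a positive integer $N$. These assumptions have no irrational rotation, the contract \eqref{eq.Guar} is satisfied and has margin $\eps$, and $\theta_\ell\to-\eps$. Nevertheless, the required history is at least $\operatorname{tow}_r(N)$.
\end{prop}
\begin{pf}
The equations have the solutions
\[
b_i(k)=2^{ik}b_i(0),\qquad a_i(k)=2^{ik}\big(a_i(0)+kb_i(0)\big).
\]
If the input has an infinite future, boundedness forces all $b_i$, and all $a_i$ with $i\ge1$, to vanish. So the contract is satisfied, and complete paths are constant with $y=0$. If the input has an infinite past and $b_{i-1}=0$, then $a_i(0)+kb_i(0)\ge0$ for all $k\le0$, so $b_i=0$. By induction $y=0$, and compactness gives $\theta_\ell\to-\eps$.

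Now put $T_i=\operatorname{tow}_{r-i}(N)$, $a_i(0)=1$ and $b_i(0)=1/T_i$. We check the constraints at time $-j$, for $0\le j\le T_0$. Clearly $0\le b_i\le1$, and $a_0=1-j/T_0\in[0,1]$. For $i\ge1$ we have $|a_i|\le2^{-j}\max\{1,j\}\le1$. Since $T_{i-1}=2^{T_i}$,
\[
2^{ij}(a_i+b_{i-1})=2^{j-T_i}-\frac{j-T_i}{T_i}\ge0.
\]
The output is $2^{-rj}/N$. It is at most $\eps$ for $j\ge1$, and equals $2\eps$ for $j=0$. Hence $\theta_\ell>0$ for all $\ell<T_0$. \done
\end{pf}

\begin{remark}
Reversing time turns this example into an autonomous linear system with polytopic constraints. The set of states that are admissible for $\operatorname{tow}_r(N)$ steps is at Hausdorff distance at least $1/N$ from the maximal admissible set. Thus neither a long past alone nor a long future alone gives a polynomial rate. Theorem \ref{thm.Shadow} uses both, and extendability supplies the future to a test that only looks at the past.
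\end{remark}

\section{Conclusions and Future Research}
We studied the history needed to verify a bounded linear contract for a stable system with a positive steady-state margin. For extendable assumptions with algebraic coefficients, it is polynomial in the inverse margin. For extendable assumptions without irrational rotation, the worst-case degree is of order $2^{n_d}$. Without extendability it can be a tower of exponentials, which look-ahead avoids. Several questions remain open. We have not made the constants explicit, and in the presence of irrational rotations our degree depends on the constant in Baker's theorem. We also do not know whether a tower of height $O(n_d)$ always suffices for non-extendable assumptions with rational coefficients, or how fast $\theta_\ell$ converges when its limit is zero.

\begin{thebibliography}{99}

\bibitem[Baker and W\"ustholz(1993)]{Baker1993}
Baker, A. and W\"ustholz, G. (1993). Logarithmic forms and group varieties. \emph{J. Reine Angew. Math.}, 442, 19--62.

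\bibitem[Benveniste et~al.(2018)]{Benveniste2018}
Benveniste, A., Caillaud, B., Nickovic, D., et al. (2018). Contracts for system design. \emph{Found. Trends Electron. Des. Autom.}, 12(2--3), 124--400.

\bibitem[Borwein and Wolkowicz(1981)]{Borwein1981}
Borwein, J.M. and Wolkowicz, H. (1981). Regularizing the abstract convex program. \emph{J. Math. Anal. Appl.}, 83, 495--530.

\bibitem[Cwikel and Gutman(1986)]{Cwikel1986}
Cwikel, M. and Gutman, P.-O. (1986). Convergence of an algorithm to find maximal state constraint sets for discrete-time linear dynamical systems with bounded controls and states. \emph{IEEE Trans. Autom. Control}, 31(5), 457--459.

\bibitem[D'Costa et~al.(2022)]{DCosta2022}
D'Costa, J., Lefaucheux, E., Neumann, E., Ouaknine, J., and Worrell, J. (2022). Bounding the escape time of a linear dynamical system over a compact semialgebraic set. arXiv:2207.01550.

\bibitem[Hoffman(1952)]{Hoffman1952}
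Hoffman, A.J. (1952). On approximate solutions of systems of linear inequalities. \emph{J. Res. Nat. Bur. Standards}, 49, 263--265.

\bibitem[Karimov et~al.(2026)]{Karimov2026}
Karimov, T., Ouaknine, J., and Worrell, J. (2026). Termination is decidable for linear constraint loops over the reals. arXiv:2612.11770.

\bibitem[Liu and Ozay(2022)]{Liu2022}
Liu, Z. and Ozay, N. (2022). On the convergence of the backward reachable sets of robust controlled invariant sets for discrete-time linear systems. arXiv:2207.04726.

\bibitem[McKenzie(1963)]{McKenzie1963}
McKenzie, L.W. (1963). Turnpike theorems for a generalized Leontief model. \emph{Econometrica}, 31, 165--180.

\bibitem[Radner(1961)]{Radner1961}
Radner, R. (1961). Paths of economic growth that are optimal with regard only to final states: A turnpike theorem. \emph{Rev. Econ. Stud.}, 28, 98--104.

\bibitem[Sharf et~al.(2020)]{Sharf2020}
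Sharf, M., Besselink, B., Molin, A., Zhao, Q., and Johansson, K.H. (2020). Assume/guarantee contracts for dynamical systems: Theory and computational tools. arXiv:2012.12657.

\bibitem[Sharf et~al.(2021)]{Sharf2021}
Sharf, M., Besselink, B., and Johansson, K.H. (2021). Verifying contracts for perturbed control systems using linear programming. arXiv:2111.01259.

\bibitem[Sharf et~al.(2022)]{Sharf2022}
Sharf, M., Besselink, B., and Johansson, K.H. (2022). Contract composition for dynamical control systems: Definition and verification using linear programming. arXiv:2211.01298.

\bibitem[Sheeran et~al.(2000)]{Sheeran2000}
Sheeran, M., Singh, S., and St{\aa}lmarck, G. (2000). Checking safety properties using induction and a SAT-solver. In \emph{Formal Methods in Computer-Aided Design}, LNCS 1954. Springer.

\bibitem[Sturm(2000)]{Sturm2000}
Sturm, J.F. (2000). Error bounds for linear matrix inequalities. \emph{SIAM J. Optim.}, 10(4), 1228--1248.

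\end{thebibliography}
\end{document}
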